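# Matching the Invariant Predictor without Identifying It: Log-Loss Regret under Invariant Feature Shift and Extrapolated Spurious Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for invariant learning usually identify the invariant predictor, and they pay for this with parametric assumptions or with many diverse environments. We show that a learner can match the invariant predictor without identifying it. We work in the causal model behind weighted risk invariance (WRI): invariant features cause the label, spurious features are generated from the label alone, both may shift, and the input is an unknown injective function of the two. Training densities are positive and otherwise arbitrary. Given the WRI weights, a closed-form predictor has log loss at most that of the invariant predictor, at almost every value of the unobserved invariant features and under every extrapolation of the training spurious mechanisms. This holds for any number of environments, with no diversity condition.

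We then determine the price of not knowing the weights. Suppose that labels are binary, the log density ratios of the invariant features are at most $\gamma$, and the spurious mechanisms are extrapolated to radius $R$. With unlimited data, the minimax regret is of order $\min\{1,R\gamma\}$. It equals $(\frac12+o(1))R\gamma$ as $R\gamma\to0$ and tends to $\log2$ as $R\gamma\to\infty$. We also give an alternating algorithm with a finite-sample guarantee, assuming bounded and uniformly accurate ratio estimates.

## 1 Introduction

A predictor trained in a few environments often has to work in others. Invariant learning addresses this by looking for features $X_{\rm inv}$ whose relationship to the label never changes, and by discarding the spurious features $X_{\rm spu}$ (Arjovsky et al., 2019; Krueger et al., 2021). Wong et al. (2024) observed that this approach is fragile under *invariant covariate shift*, meaning a change in the distribution of $X_{\rm inv}$ itself. Their remedy, weighted risk invariance (WRI), compares risks after reweighting the environments to a common distribution of $X_{\rm inv}$.

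Their analysis leaves two questions open. First, it covers linear regression with more environments than spurious dimensions, in general position. Applications have nonlinear features and a handful of environments, and there the invariant predictor is often unidentifiable. What can weighting guarantee in that setting? Second, the weights are functions of the features that we are trying to find. Wong et al. learn them by alternating minimization and leave guarantees to future work. How much is lost when the weights are unknown?

We answer both questions for the log loss by using the invariant predictor as a benchmark. We ask for a predictor that does at least as well *conditionally on the unobserved $X_{\rm inv}$*. Such a guarantee survives every invariant covariate shift within the training support, however heteroskedastic the labels are. It is a demanding requirement, because the same data can have many latent explanations, each with its own invariant features, and one predictor must compete with all of them.

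Our contributions, for the causal model of Wong et al. with positive densities, are as follows.

- With exact weights, one explicit predictor has nonpositive regret under all extrapolations of the training spurious mechanisms. The mixing, the dimensions and the number of environments are arbitrary (Theorem 1).
- Without weights, we construct a predictor whose regret is controlled by the extrapolation radius times the size of the invariant covariate shift (Theorem 2). For binary labels we prove a matching lower bound, including the leading constant (Theorem 3).
- We show that the conditional independence in the model cannot be dropped (Proposition 2). We also give an alternating algorithm that tolerates sampling error and uniformly small errors in bounded ratio estimates (Theorem 4).

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Domain generalization

There are $k$ training environments, each a distribution $p_e(x,y)$ of an input and a label. The label set $\mathcal Y$ is finite unless we say otherwise. A predictor $h$ gives probabilities $h(y\mid x)$ and suffers the loss $-\log h(y\mid x)$. Except in §3.4, the learner knows the training distributions exactly. We write $\sigma(t)=1/(1+e^{-t})$, and $H$ for the binary entropy in nats.

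### 2.2 The causal model

We abbreviate $Z=X_{\rm inv}$ and $S=X_{\rm spu}$. The following is the causal prediction coupling of Wong et al. (2024), with positivity added.

**Assumption 1.** We have $X=g(Z,S)$ for an unknown measurable injection $g$ between standard Borel spaces. With respect to a product of $\sigma$-finite measures, environment $e$ has density
$$p_e(z,s,y)=p_e(z)\,\eta(y\mid z)\,q_e(s\mid y),$$
and all three factors are strictly positive.

We call $\eta$ the *invariant predictor* and $q_e$ a *spurious mechanism*. Densities of $X$ are taken with respect to the image of the product measure under $g$. Our predictors do not depend on the choice of dominating measure, so computing them does not require $g$.

Positive functions $w_e$ of $z$ are *exact weights* if $w_e(z)p_e(z)$ does not depend on $e$. For two environments, the density weights and the density ratio weights of Wong et al. are both exact. A learner who is given weights can evaluate them at any input, and we then write $w_e(x)$. It is not told $z$.

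A test environment has density $p(z)\eta(y\mid z)q(s\mid y)$. We define the *regret at $z$* by
$$\operatorname{Reg}(h;z,q)=\sum_y\eta(y\mid z)\int q(s\mid y)\log\frac{\eta(y\mid z)}{h(y\mid g(z,s))}\,ds .$$
The test risk of $h$ minus that of $\eta$ is $\int p(z)\operatorname{Reg}(h;z,q)\,dz$. A bound for almost every $z$ therefore covers all test densities $p$ at once. Pointwise statements below hold almost everywhere.

### 2.3 Extrapolated shifts

Some restriction on $q$ is unavoidable. If the training environments coincide, the data fit both a model where everything is invariant and a model where everything is spurious. We consider shifts that continue the variation seen in training.

**Definition 1.** For $R\ge1$, let
$$\Theta_R=\Big\{\theta\in\mathbb R^k:\sum_e\theta_e=1,\ \|\theta\|_1\le R\Big\},\qquad q_\theta(s\mid y)\propto\prod_e q_e(s\mid y)^{\theta_e}.$$
The family $\mathcal Q_R$ consists of the mechanisms $q$ for which each $q(\cdot\mid y)$ is a mixture of the densities $q_\theta(\cdot\mid y)$, $\theta\in\Theta_R$. Next, let
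$$U(s)=\big(q_e(s\mid y)/q_1(s\mid y)\big)_{e,y}.$$
The family $\mathcal Q_\infty$ consists of all mechanisms of the form $q(s\mid y)=\varphi_y(U(s))\,q_1(s\mid y)$ with measurable $\varphi_y\ge0$.

Whenever we use a finite radius $R$, we assume that $\int\prod_ep_e(x\mid y)^{\theta_e}dx<\infty$ for all $y$ and all $\theta\in\Theta_R$. This is automatic for $R=1$.

For example, if $q_e(\cdot\mid y)=N(y\mu_e,I)$, then $q_\theta(\cdot\mid y)=N(y\sum_e\theta_e\mu_e,I)$. The family $\mathcal Q_\infty$ contains every $\mathcal Q_R$. It also contains every signed mixture of the $q_e$ that is a density, as in risk extrapolation (Krueger et al., 2021). It allows the association between $U$ and the label to be strengthened, removed or reversed.

## 3 Generalization without identification

### 3.1 Prediction with exact weights

Exact weights cancel the invariant factors in a ratio of training densities:
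$$\frac{w_e(x)\,p_e(x,y)}{w_1(x)\,p_1(x,y)}=\frac{q_e(s\mid y)}{q_1(s\mid y)}.$$
The learner can therefore compute $U$ from $x$. We remove the evidence that $U$ carries about the label and keep the rest:
$$h^\star(y\mid x)\ \propto\ p_1(y\mid x)\,\frac{p_1(y)}{p_1(y\mid U)}. \tag{1}$$

**Theorem 1.** *Suppose that Assumption 1 holds and the weights are exact. For every $q\in\mathcal Q_\infty$, every label $y$ and almost every $z$,*
$$\mathbb E_q\left[\frac{\eta(y\mid z)}{h^\star(y\mid X)}\ \middle|\ Z=z,\ Y=y\right]=1. \tag{2}$$
*Moreover:*

*(a) $\operatorname{Reg}(h^\star;z,q)\le0$, with equality only if $h^\star(Y\mid X)=\eta(Y\mid z)$ almost surely given $Z=z$.*

*(b) Given $Z=z$, the set $\{y:h^\star(y\mid X)>\alpha/|\mathcal Y|\}$ contains $Y$ with probability at least $1-\alpha$.*

*(c) $h^\star$ is the Bayes predictor for some positive $q\in\mathcal Q_\infty$. If $Y\perp S\mid U$ in environment 1, then $h^\star=\eta$.*

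Identity (2) is a form of weighted risk invariance. Under the loss $1/h(y\mid x)$, the predictor $h^\star$ has the same conditional risk as $\eta$. It thus satisfies WRI for this loss and every choice of exact weights, although it may use spurious features. Part (a) shows that this use does no harm on $\mathcal Q_\infty$. By part (c), even a learner who knows $g$ cannot improve on $h^\star$ throughout the family.

Identity (2) and parts (a) and (c) also hold for real labels and predictive densities, provided each $q_e(s\mid y)$ is continuous in $y$. This covers the linear regression model of Wong et al.

### 3.2 Prediction without exact weights

Formula (1) is unstable. An arbitrarily small error in the weights can leak $z$ into $U$, and dividing by $p_1(y\mid U)$ then removes invariant evidence as well. We need a different construction. It starts with a reduction to pairs of labels.

**Proposition 1.** *Let $O_{yy'}(x)>0$ satisfy $O_{yy'}O_{y'y}=1$ for all $y,y'$, and set*
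$$h(y\mid x)\ \propto\ \Big(\sum_{y'}O_{yy'}(x)\Big)^{-1}. \tag{3}$$
*Fix $z$, $q$ and $K\ge1$. Suppose that for all $y\ne y'$,*
$$\mathbb E_q[O_{yy'}(X)\mid Z=z,Y=y]\le K\,\frac{\eta(y'\mid z)}{\eta(y\mid z)}. \tag{4}$$
*Then $\operatorname{Reg}(h;z,q)\le\log\big(1+(K-1)G(z)\big)$, where $G(z)=1-\sum_y\eta(y\mid z)^2$.*

The function $O_{yy'}$ is the predicted odds of $y'$ against $y$. We take it to be the Bayes odds in a mixture of environments, using a different mixture for each of the two labels. For $\theta\in\Theta_R$, define the observable quantities
$$\pi_\theta(y)=\prod_ep_e(y)^{\theta_e},\qquad p_\theta(x\mid y)\propto\prod_ep_e(x\mid y)^{\theta_e},\qquad p_\theta(x,y)=\pi_\theta(y)\,p_\theta(x\mid y).$$
For any family $F_\theta$ and probability measure $\lambda$ on $\Theta_R$, write $F_\lambda=\int F_\theta\,\lambda(d\theta)$.

**Lemma 1.** *Under Assumption 1, fix $y\ne y'$ and put $Q_\theta(x)=p_\theta(x,y)/\pi_\theta(y')$ and $Q'_\theta(x)=p_\theta(x,y')/\pi_\theta(y)$. There are probability measures $\lambda,\mu$ on $\Theta_R$ such that, for all $\theta\in\Theta_R$,*
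$$\int\frac{Q_\theta(x)}{Q_\lambda(x)}\,p_\mu(x\mid y')\,dx\le1,\qquad \int\frac{Q'_\theta(x)}{Q'_\mu(x)}\,p_\lambda(x\mid y)\,dx\le1. \tag{5}$$

For each unordered pair of labels, choose such an equilibrium and set
$$O_{yy'}(x)=\frac{p_\mu(x,y')}{p_\lambda(x,y)},\qquad O_{y'y}=\frac1{O_{yy'}},\qquad O_{yy}=1.$$
Let $h_R$ be the resulting predictor (3).

When there is no invariant covariate shift, the first inequality in (5) reads $\mathbb E_\theta[O_{yy'}\mid Y=y]\le p_1(y')/p_1(y)$, with equality for $\lambda$-almost every $\theta$. This is risk invariance within one class. In that case the odds factor into a function of $z$ times a function of $s$, so this observable average controls the risk at every $z$. Under shift the factorization is only approximate, and we measure its failure by
$$\gamma(z)=\max_{e,e'}\log\frac{p_e(z)}{p_{e'}(z)},\qquad \delta_R=\max_{y,\ \theta\in\Theta_R}\Big|\log\int\prod_ep_e(z\mid y)^{\theta_e}dz\Big|.$$

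**Theorem 2.** *Under Assumption 1, the predictor $h_R$ depends only on $R$ and the training distributions. For every $q\in\mathcal Q_R$ and almost every $z$,*
$$\operatorname{Reg}(h_R;z,q)\le\log\Big(1+\big(e^{R\gamma(z)+8\delta_R}-1\big)G(z)\Big).$$
*If $\gamma(z)\le\gamma$ everywhere, then $\delta_R\le R^2\gamma^2$.*

To first order the bound is $R\gamma(z)G(z)$, the product of the radius, the local shift and the local label noise. Inexact weights that depend only on $z$ can be applied first. The theorem then measures the shift that remains after reweighting.

The first-order term cannot be improved in the worst case. For binary labels, define
$$V_k(\gamma,R)=\inf_{\text{learners}}\ \sup_{\text{models}}\ \sup_{q\in\mathcal Q_R}\ \operatorname*{ess\,sup}_z\ \operatorname{Reg}(h;z,q).$$
A learner maps the $k$ training distributions to a predictor $h$. It may know $\gamma$ and $R$, but it receives no weights. The models are those satisfying Assumption 1, the integrability condition of §2.3, and $\gamma(z)\le\gamma$.

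**Theorem 3.** *Let $k\ge2$, $R\ge1$, $\gamma\ge0$ and $\Delta=R\gamma$. For binary labels,*
$$\frac\Delta2-3\Delta^{4/3}\ \le\ V_k(\gamma,R)\ \le\ \frac\Delta2+9\Delta^2$$
*and*
$$\sigma(\Delta)\log2-H(\sigma(\Delta))\ \le\ V_k(\gamma,R)\ \le\ \log2 .$$
*In particular, $V_k(\gamma,R)$ is within universal constant factors of $\min\{1,R\gamma\}$. The lower bounds already hold for finite input spaces.*

Theorems 1 and 3 quantify the value of the weights. With them, the regret is nonpositive at every radius. Without them, any fixed $\gamma>0$ drives the minimax regret to $\log2$ as the radius grows, which is the guarantee obtained by always predicting $1/2$. It follows that no procedure, alternating minimization included, recovers exact weights throughout this model class.

### 3.3 Comparison to other invariant learning methods

**Comparison to WRI and group DRO.** After exact reweighting, $\eta$ has the same risk in every environment. Minimizing the largest weighted risk (Sagawa et al., 2020) therefore matches $\eta$ on average over the common distribution of $Z$. That argument gives no comparison with $\eta$ once this distribution changes. Our guarantees are conditional on $Z$.

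**Comparison to IRM.** Invariant risk minimization starts from the invariance of $Y\mid Z$ and lets spurious features depend directly on $Z$. In that larger model, a guarantee like Theorem 1 is impossible.

**Proposition 2.** *Allow mechanisms $q_e(s\mid y,z)$ in Assumption 1. There are two models on a four-point input space, with the same two training distributions and no invariant covariate shift, that have the following property. Every predictor has regret at least $0.01$ in one of the models, at some $z$ and under one of the training mechanisms.*

### 3.4 Implementation

The equilibrium in Lemma 1 can be replaced by an average of the iterates of an alternating algorithm.

Let $\nu$ be the equally pooled input distribution. Scale the exact weights so that $\bar p=w_ep_e$ is a probability density. The reweighted environment $e$ then has density
$$u_e(x,y)=k\,w_e(x)\Pr(E=e,Y=y\mid x)$$
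with respect to $\nu$. An estimate $\hat u_e$ can be formed from learned weights and a classifier for the pair $(E,Y)$. Its errors may depend on all of $x$.

Fix a set $\Theta'\subset\Theta_R$ of $m\ge2$ points. Let $\nu_n$ denote averaging over $n$ fresh inputs from $\nu$, and put
$$\hat u_\theta=\prod_e\hat u_e^{\theta_e},\qquad \hat p^{\,y}_\theta=\frac{\hat u_\theta(\cdot,y)}{\nu_n\hat u_\theta(\cdot,y)},\qquad \hat\pi(y)=\nu_n\hat u_1(\cdot,y).$$

**Algorithm 1.** For each pair of labels, start from uniform $\lambda_1,\mu_1$ on $\Theta'$. For $t=1,\dots,T$, alternate two steps with step size $\beta$.

1. Update the predictor: $r_t=\hat p^{\,y'}_{\mu_t}/\hat p^{\,y}_{\lambda_t}$.
2. Update the mixtures:
$$\lambda_{t+1}(\theta)\propto\lambda_t(\theta)\exp\big(\beta\,\nu_n(\hat p^{\,y}_\theta r_t)\big),\qquad \mu_{t+1}(\theta)\propto\mu_t(\theta)\exp\big(\beta\,\nu_n(\hat p^{\,y'}_\theta/r_t)\big).$$

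Set $O_{yy'}=\frac{\hat\pi(y')}{\hat\pi(y)}\big(\prod_tr_t\big)^{1/T}$, $O_{y'y}=1/O_{yy'}$ and $O_{yy}=1$. Return the predictor $\hat h$ given by (3).

**Theorem 4.** *Under Assumption 1, suppose that $|\log\hat u_e-\log u_e|\le\varepsilon$ and $|\log\hat u_e|\le B$ everywhere. Take $\beta=e^{-4RB}\sqrt{8\log m/T}$. With probability at least $1-\alpha$,*
$$\operatorname{Reg}(\hat h;z,q)\le16R\varepsilon+C\left(\sqrt{\frac{\log(m|\mathcal Y|/\alpha)}n}+\sqrt{\frac{\log m}T}\right)$$
*for almost every $z$ and every $q$ that is, label by label, a mixture of the $q_\theta$ with $\theta\in\Theta'$. The constant $C$ depends only on $RB$.*

For fixed $B$, the dimension and the mixing function enter only through the error $\varepsilon$.

## 4 Examples

**Idealized ColoredMNIST.** Let the color agree with the label with probability $0.9$ in one environment and $0.8$ in the other. Then $U$ determines the color, and $\mathcal Q_\infty$ contains every color mechanism. With exact weights, $h^\star=\eta$ for any positive digit distributions and any nondegenerate digit-dependent label noise.

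**Gaussian spurious features.** Let $y=\pm1$ and $q_e(\cdot\mid y)=N(y\mu_e,I)$ for $e=1,2$. Let $\mu_\perp$ be the component of $\mu_1$ orthogonal to $\mu_2-\mu_1$. The logit of $h^\star$ is that of $\eta$ plus $2\mu_\perp^\top s$. If $\mu_\perp\neq0$, then $\eta$ is unidentifiable even with the weights, since this coordinate could be moved from $S$ into $Z$. Theorem 1 applies under both explanations.

**A safe predictor that is not invariant.** Let $Z$ be constant and $Y=\pm1$ balanced. Let $S=(A,B)$, where $A=\pm1$ agrees with $Y$ with probability $0.9$ or $0.8$, and $B\sim N(Y\mathbf 1\{A=1\},1)$. The logit of $h^\star$ is $2B\mathbf 1\{A=1\}$. Given that this logit is zero, the probability of $Y=1$ is $0.1$ in one environment and $0.2$ in the other. So $h^\star$ is not the invariant predictor of any model that fits the data, and yet it satisfies Theorem 1.

## 5 Related works

**Identification of invariant predictors.** The guarantees of Arjovsky et al. (2019), Wald et al. (2021) and Wong et al. (2024) concern linear models with many environments in general position. Zhou et al. (2026) also use a rank condition on the environments. Rosenfeld et al. (2021) exhibit failures of IRM with few environments or nonlinear mixing. Nonlinear identification theorems impose sufficient-variability conditions (Lu et al., 2021; Kong et al., 2022). Under their assumptions, identification results protect against all spurious shifts. We drop those assumptions and protect against the shifts that the training environments generate.

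**Robustness without identification.** Anchor regression (Rothenhäusler et al., 2021) and the work of Kostin et al. (2024) study robust prediction in linear models whose causal parameter may be unidentified. Agarwal and Zhang (2022) use regret to handle unequal noise levels across distributions. Eastwood et al. (2023) and Zuo and Wang (2026) exploit unstable features by adapting to the test environment. Yang et al. (2026) study risk invariance under weights built from a predictor's own output. We know of no earlier guarantee conditional on unidentified invariant features, or of a minimax analysis of missing WRI weights.

**Removing a known nuisance.** Once $U$ is available, (1) is a product-of-experts correction (Clark et al., 2019), related to graph surgery (Subbaswamy et al., 2019). The closest precursor of Theorem 1 is due to Puli et al. (2022). With an observed nuisance, they prove that suitable nuisance-randomized predictors beat the label marginal, and Theorem 1(a) is a conditional counterpart of their result. Here the weights supply the nuisance, and the benchmark is the unknown invariant predictor. Bao et al. (2022) also find unstable features by contrasting environments.

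**Tools.** Without invariant covariate shift, each inequality in (5) is the optimality condition of a reverse information projection (Li, 1999; Grünwald et al., 2024). We need two mixtures that are projections of each other. Rule (3) is the pairwise coupling of Price et al. (1994), and the inequality that normalizes it appears in Stein and Mizzi (2007). The mixture updates in Algorithm 1 resemble those of group DRO.

## 6 Discussion

**Limitations of our results.** The regret bounds concern the log loss. Positivity requires the environments to share their support. The leading constant in Theorem 3 is established only for two labels. Theorem 4 takes the accuracy of the ratio estimates as a hypothesis, and its constant grows exponentially in $RB$. We have not evaluated the algorithm empirically.

**Limitations of learned weights.** Theorem 3 is a worst-case statement, and the weights may well be recoverable under further structure. The theorem shows that some such structure, or some side information, is necessary. It also shows that the residual log density ratio must be small compared with $1/R$ to guarantee small regret at radius $R$.

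## 7 Conclusion

In the WRI model with positive densities, exact weights let a learner match the log loss of the invariant predictor under invariant covariate shift and all extrapolated spurious shifts. Identification, linearity and environment diversity are not needed. Without the weights, the minimax regret for binary labels is of order $\min\{1,R\gamma\}$, with leading term $R\gamma/2$ for small $R\gamma$.

## Appendix A: Proofs

We write $\eta_y=\eta(y\mid z)$ and $q^y_\theta=q_\theta(\cdot\mid y)$. Every exchange of integrals involves nonnegative functions.

### Proof of Theorem 1

Let $\bar q$ be the marginal density of $S$ in environment 1, and let $\bar{\mathbb E}$ denote expectation under it. Put
$$l_y=\frac{q_1(\cdot\mid y)}{\bar q},\qquad b_y=\bar{\mathbb E}[l_y\mid U],\qquad r_y=\frac{l_y}{b_y}.$$
These functions are positive and finite almost everywhere. Bayes' rule gives $p_1(y\mid x)\propto\eta_yl_y(s)$ and $p_1(y\mid U)=p_1(y)b_y$. Hence $h^\star(y\mid x)\propto\eta_yr_y(s)$, and
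$$\frac{\eta_y}{h^\star(y\mid x)}=\sum_{y'}\eta_{y'}\frac{r_{y'}(s)}{r_y(s)}.$$

Let $q(\cdot\mid y)=\varphi_y(U)q_1(\cdot\mid y)$. This is the law of $S$ given $Z=z$ and $Y=y$, whatever $z$ is. Conditioning on $U$ twice gives
$$\int q(s\mid y)\frac{r_{y'}}{r_y}\,ds=\bar{\mathbb E}\Big[\varphi_yb_y\frac{l_{y'}}{b_{y'}}\Big]=\bar{\mathbb E}[\varphi_yb_y]=\bar{\mathbb E}[\varphi_yl_y]=1.$$
Summing against $\eta_{y'}$ proves (2).

Part (a) follows from Jensen's inequality and its equality case. By (2), $\mathbb E_q[1/h^\star(Y\mid X)\mid Z=z]=|\mathcal Y|$, so Markov's inequality gives (b).

For (c), take $\varphi_y=1/b_y$. Then $q(\cdot\mid y)=r_y\bar q$ is a positive density, and the posterior is proportional to $\eta_yr_y$. If $Y\perp S\mid U$ in environment 1, then $l_y=b_y$, so $r_y=1$ and $h^\star=\eta$.

For real labels, continuity shows that $U$ is determined by its coordinates at rational $y$. Define $b_y$ by integrating $l_y$ against a regular conditional law of $S$ given $U$, which makes it jointly measurable. The normalizer $\int\eta_{y'}r_{y'}\,dy'$ has mean one under $\bar q$, so it is finite almost everywhere. The proofs of (2), (a) and (c) then apply with integrals in place of sums. ∎

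### Proof of Proposition 1

Fix $x$. Let $c_y=1/\sum_{y'}O_{yy'}$ and $c=\sum_yc_y$. By reciprocity and the AM–GM inequality,
$$c=\sum_{y,y'}c_y^2O_{yy'}=\frac12\sum_{y,y'}\Big(c_y^2O_{yy'}+\frac{c_{y'}^2}{O_{yy'}}\Big)\ge c^2 .$$
Thus $c\le1$, and $1/h(y\mid x)=c/c_y\le\sum_{y'}O_{yy'}(x)$. Since $O_{yy}=1$, condition (4) gives
$$\mathbb E_q\Big[\frac{\eta_y}{h(y\mid X)}\Bigm|Z=z,Y=y\Big]\le\eta_y+K(1-\eta_y).$$
Averaging over $y\sim\eta(\cdot\mid z)$ turns the right side into $1+(K-1)G(z)$. Jensen's inequality completes the proof. ∎

### Proof of Lemma 1

We use the following lemma of Fan (1961). Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose that closed sets $F(v)\subset\mathcal K$, for $v\in\mathcal K$, satisfy $\operatorname{conv}\{v_1,\dots,v_j\}\subset\bigcup_iF(v_i)$ for every finite collection. Then $\bigcap_vF(v)\ne\emptyset$.

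The set $\Theta_R$ is a polytope. By convexity in $\theta$, the product $\prod_ep_e(x\mid y)^{\theta_e}$ is at most the sum of its values at the vertices, and this sum is integrable. Dominated convergence shows that the normalizer is continuous in $\theta$. So, for each $x$, all the families in (5) are positive and continuous in $\theta$.

Let $\mathcal K$ be the set of pairs of probability measures on $\Theta_R$, with the weak topology. It is compact, convex and metrizable. For $u=(\lambda,\mu)$ and $v=(\tilde\lambda,\tilde\mu)$, define
$$\Phi(u,v)=\int\frac{Q_{\tilde\lambda}}{Q_\lambda}\,p_\mu(x\mid y')\,dx+\int\frac{Q'_{\tilde\mu}}{Q'_\mu}\,p_\lambda(x\mid y)\,dx\in[0,\infty].$$
The integrands are continuous in $u$ for each $x$. By Fatou's lemma, $F(v)=\{u:\Phi(u,v)\le2\}$ is closed.

If $u=\sum_it_iv_i$ is a convex combination, then $2=\Phi(u,u)=\sum_it_i\Phi(u,v_i)$. Hence $u\in F(v_i)$ for some $i$. Fan's lemma gives a pair $u=(\lambda,\mu)$ with $\Phi(u,v)\le2$ for all $v$.

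Take $\tilde\lambda$ to be the point mass at $\theta$ and $\tilde\mu=\mu$. The second integral in $\Phi$ is then one, which proves the first inequality of (5). The other follows symmetrically. ∎

### Proof of Theorem 2

Write $\delta=\delta_R$, and fix $y\neq y'$ with their equilibrium $(\lambda,\mu)$. Put
$$a_\theta(z)=\prod_ep_e(z)^{\theta_e},\qquad b_\theta(z)=\prod_ep_e(z\mid y')^{\theta_e}=\frac{a_\theta(z)\eta_{y'}}{\pi_\theta(y')},\qquad D^y_\theta=\int\prod_ep_e(z\mid y)^{\theta_e}dz.$$
For every label, $e^{-\delta}\le D_\theta^y\le e^\delta$. Since $p_e(x\mid y)=p_e(z\mid y)q_e(s\mid y)$ and $\sum_e\theta_e=1$,
$$p_\theta(x,y)=\frac{a_\theta\,\eta_y\,q^y_\theta}{D^y_\theta},\qquad Q_\theta=\frac{\eta_y}{\eta_{y'}}\,\frac{b_\theta\,q^y_\theta}{D^y_\theta},\qquad p_\theta(x\mid y')=\frac{b_\theta\,q^{y'}_\theta}{D^{y'}_\theta}. \tag{6}$$

*Step 1: the observed equilibrium is nearly an equilibrium of the spurious mechanisms.* Let
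$$M(z,s)=\int b_\vartheta(z)q^y_\vartheta(s)\,\lambda(d\vartheta).$$
Substitute (6) into the first inequality of (5). The factor $\eta_y/\eta_{y'}$ cancels, and each of the three normalizers costs at most $e^\delta$. We obtain
$$1\ge e^{-3\delta}\iint q^y_\theta(s)\,q^{y'}_{\theta'}(s)\left(\int\frac{b_\theta(z)b_{\theta'}(z)}{M(z,s)}\,dz\right)\mu(d\theta')\,ds .$$
Now $\sqrt{b_\theta b_{\theta'}}=b_{(\theta+\theta')/2}$ has integral at least $e^{-\delta}$, and $\int M(z,s)\,dz\le e^\delta q^y_\lambda(s)$. By Cauchy–Schwarz,
$$\int\frac{b_\theta b_{\theta'}}M\,dz\ge\frac{\big(\int\sqrt{b_\theta b_{\theta'}}\,dz\big)^2}{\int M\,dz}\ge\frac{e^{-3\delta}}{q^y_\lambda(s)}.$$
Therefore
$$\int q^y_\theta\,\frac{q^{y'}_\mu}{q^y_\lambda}\,ds\le e^{6\delta}\qquad\text{for all }\theta\in\Theta_R. \tag{7}$$

*Step 2: the odds nearly factor.* For $\theta,\theta'\in\Theta_R$, the coordinates of $\theta-\theta'$ sum to zero. Hence
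$$\Big|\log\frac{a_\theta(z)}{a_{\theta'}(z)}\Big|\le\frac12\|\theta-\theta'\|_1\,\gamma(z)\le R\gamma(z). \tag{8}$$
By (6) and (8),
$$O_{yy'}(x)\le e^{R\gamma(z)+2\delta}\,\frac{\eta_{y'}}{\eta_y}\,\frac{q^{y'}_\mu(s)}{q^y_\lambda(s)}.$$
With (7), this proves (4) with $K=e^{R\gamma(z)+8\delta}$ for each $q_\theta$, and hence for all $q\in\mathcal Q_R$. The second inequality of (5) gives the same bound for $O_{y'y}$. Proposition 1 now yields the regret bound.

*Step 3: $\delta$ is of second order.* Suppose that $\gamma(z)\le\gamma$. Fix $y$, put $\xi_e=\log(p_e(z\mid y)/p_1(z\mid y))$, and take expectations under $p_1(z\mid y)$. Then $D^y_\theta=\mathbb E\exp(\theta\cdot\xi)$.

The variable $\theta\cdot\xi$ differs from $\log(a_\theta(z)/p_1(z))$ by a constant. By (8), it lies in an interval of length $2R\gamma$. Jensen's inequality and Hoeffding's lemma give
$$0\le\log D^y_\theta-\theta\cdot\mathbb E\xi\le R^2\gamma^2/2 .$$
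Each $\xi_e$ lies in an interval of length $2\gamma$ and has $\mathbb Ee^{\xi_e}=1$. The same argument gives $|\mathbb E\xi_e|\le\gamma^2/2$. Thus $|\log D^y_\theta|\le(R^2+R)\gamma^2/2\le R^2\gamma^2$. ∎

### Proof of Theorem 3

**Upper bounds.** The constant prediction $1/2$ has regret at most $\log2$. For two labels $G\le1/2$, so Theorem 2 gives
$$V_k\le\log\frac{1+e^{\Delta+8\Delta^2}}2\le8\Delta^2+\frac\Delta2+\log\cosh\frac\Delta2\le\frac\Delta2+9\Delta^2 .$$

**Lower bounds.** Models with constant $S$ show that $V_k\ge0$, so assume $\gamma>0$. It suffices to treat $k=2$, because environments can be repeated. Let the labels be $y=\pm1$ and index the training environments by $c=\pm1$. The points of $\Theta_R$ are $(\frac{1+c}2,\frac{1-c}2)$ with $|c|\le R$.

*Step 1: two models with the same data.* Fix integers $N,J\ge2$ and a number $M>0$. Let $Z=(f,\tau)$ and $S=(t,u)$, where $\tau,t\in\{\pm1\}$ and
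$$f\in\{(2j-N-1)\Delta:1\le j\le N\},\qquad u\in\{(2j-J-1)\gamma:1\le j\le J\}.$$
Define
$$p_c(f,\tau)\propto\cosh(f/2)\,e^{c\gamma\tau/2},\qquad \eta(y\mid z)=\sigma(yf),$$
$$q_c(t,u\mid y)\propto\exp\Big(\tfrac12(c-Ryt)u+Mcyt\Big).$$
Then $p_{+1}(z)/p_{-1}(z)=e^{\gamma\tau}$, so $\gamma(z)=\gamma$. The exponent of $q_c$ is affine in $c$, so the same formula describes the extrapolated mechanisms for $|c|\le R$.

Put
$$v=u+\gamma\tau,\qquad \psi=f+\Delta t\tau,\qquad \Lambda=(t,v,\psi).$$
We have $\sigma(yf)\cosh(f/2)=e^{yf/2}/2$ and $f-Rtu=\psi-Rtv$. Hence, up to a factor depending only on $(c,y)$,
$$p_c(z,s,y)\propto\exp\Big(\tfrac12cv+\tfrac12y(\psi-Rtv)+Mcyt\Big).$$
This depends on $(z,s)$ only through $\Lambda$.

The pair $(\Lambda,\tau)$ determines $(z,s)$, so each level set of $\Lambda$ has at most two points. Let $g_0$ be the identity. Let $g_1$ swap the points of each two-point level set and fix all other points. The two mixing functions give identical training distributions, so a learner returns the same predictor $h$ for both. Let $\rho$ be its largest regret over the two models, all $z$, and the test mechanisms $c=\pm R$.

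*Step 2: reduction to one variable.* Under $c=\kappa R$ with $\kappa=\pm1$, the exponent of $q_c$ equals $MR$ if $t=\kappa y$, and $\kappa Ru-MR$ otherwise. Let $\mathcal V=\{(2j-J)\gamma:1\le j\le J-1\}$, and consider the event
$$\mathcal A=\{t=\kappa Y,\ v\in\mathcal V\}.$$
The grid for $u$ is symmetric, so $\Pr(\mathcal A\mid Z=z,Y=y)$ has a value $1-\chi$ that does not depend on $z$, $y$ or $\kappa$. Taking $J$ large and then $M$ large makes $\chi$ arbitrarily small. Given $z$, $y$ and $\mathcal A$, the variable $v$ is uniform on $\mathcal V$, and $\psi=f+\kappa\tau y\Delta$.

Fix $f$ and $\zeta=\pm1$. Average the test risk over the two mixing functions and over $\kappa=\pm1$, taking $\tau=\kappa\zeta$. Given $Y=y$ and $\mathcal A$, the input then has the following law. We have $\psi=f+\zeta y\Delta$, the pair $(t,v)$ is uniform on $\{\pm1\}\times\mathcal V$, and the input is uniform on the level set of $\Lambda$. This law depends only on $\psi$. Let $\bar h(\psi)$ be the mean of $h(1\mid X)$ under it.

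Discard the nonnegative loss outside $\mathcal A$ and apply Jensen's inequality. With $a=\sigma(f)$, this gives
$$(1-\chi)\Big[-a\log\bar h(f+\zeta\Delta)-(1-a)\log\big(1-\bar h(f-\zeta\Delta)\big)\Big]\le H(a)+\rho .$$
So, for every grid point $f$ and both signs $\zeta$,
$$a\log\frac a{\bar h(f+\zeta\Delta)}+(1-a)\log\frac{1-a}{1-\bar h(f-\zeta\Delta)}\le\rho',\qquad \rho'=\frac{\rho+\chi\log2}{1-\chi}. \tag{9}$$
Since $\chi$ is arbitrarily small, it suffices to prove the lower bounds for $\rho'$.

*Step 3: small $\Delta$.* Apply the log-sum inequality to (9) with $\zeta=-1$:
$$\rho'\ge-\log\big(1-\bar h(f+\Delta)+\bar h(f-\Delta)\big)\ge\bar h(f+\Delta)-\bar h(f-\Delta). \tag{10}$$
Adding the two cases of (9) gives, for the binary relative entropy,
$$\operatorname{KL}\big(a\,\|\,\bar h(f+\Delta)\big)+\operatorname{KL}\big(a\,\|\,\bar h(f-\Delta)\big)\le2\rho'.$$
By Pinsker's inequality, $|\bar h(f\pm\Delta)-\sigma(f)|\le\sqrt{\rho'}$.

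Sum (10) over the grid. The right side telescopes, so
$$N\rho'\ge\bar h(N\Delta)-\bar h(-N\Delta)\ge\tanh\frac{(N-1)\Delta}2-2\sqrt{\rho'}.$$
We may assume that $\Delta<1$ and $\rho'\le\Delta/2$, since otherwise the first lower bound is immediate. Using $\tanh x\ge x-x^3/3$ for $x\geq0$, we get
$$\rho'\ge\frac\Delta2-\frac\Delta{2N}-\frac{N^2\Delta^3}{24}-\frac{\sqrt{2\Delta}}N .$$
Choose $N=\lceil\Delta^{-5/6}\rceil$. The three subtracted terms total at most $(\frac12+\frac16+\sqrt2)\Delta^{4/3}\le3\Delta^{4/3}$.

*Step 4: large $\Delta$.* Take $N=2$, and use (9) with $\zeta=-1$ at $f=\pm\Delta$. Both $-\sigma(\Delta)\log\bar h(0)$ and $-\sigma(\Delta)\log(1-\bar h(0))$ are then at most $\rho'+H(\sigma(\Delta))$. One of them is at least $\sigma(\Delta)\log2$, which proves the second lower bound.

Finally, the first lower bound is at least $\Delta/4$ when $\Delta\le12^{-3}$, and $V_k$ is nondecreasing in $\gamma$. Together with the upper bounds, this gives the order $\min\{1,\Delta\}$. ∎

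### Proof of Proposition 2

Let $X=(A,B)\in\{0,1\}^2$. Let $(A,B,Y)$ be uniform on $\{000,010,011,101\}$ in environment 1 and on $\{000,001,010,111\}$ in environment 2. The law of $(A,Y)$ is the same in both environments, and so is the law of $(B,Y)$. Thus $Z=A$ and $Z=B$ both give models without invariant covariate shift.

Consider four tests.

- In the model $Z=A$, condition either environment on $A=0$. The invariant predictor has risk $H(1/3)$ in both tests. In their equal mixture, $X$ is uniform on $\{00,01\}$ and $\Pr(Y=1\mid X)=1/3$.
- In the model $Z=B$, condition environment 1 on $B=1$, or environment 2 on $B=0$. The invariant predictor has risk $H(1/2)$ in both tests. In their equal mixture, $X$ is again uniform on $\{00,01\}$ and $\Pr(Y=1\mid X)=1/2$.

The average risk of any predictor is at least the conditional entropy of $Y$ given $X$ in the equal mixture of all four tests. Its average regret is therefore at least
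$$H(5/12)-\tfrac12H(1/3)-\tfrac12H(1/2)>0.014 .$$

To obtain positivity, mix both environments with the same small amount of the uniform distribution. This preserves both equalities of laws. The entropy bound is continuous in the amount added, so it stays above $0.01$. ∎

### Proof of Theorem 4

Constants $C$ depend only on $RB$.

*Step 1: optimization.* Each $\hat p^{\,y}_\theta$ takes values in $[e^{-2RB},e^{2RB}]$ and has empirical mean one. The gains $\nu_n(\hat p^{\,y}_\theta r_t)$ therefore lie in $[0,e^{4RB}]$, and their mean under $\lambda_t$ is exactly one.

Exponential weights on $m$ experts, with gains in $[0,1]$ and step size $\sqrt{8\log m/T}$, has total regret at most $\sqrt{(T/2)\log m}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence, for all $\theta\in\Theta'$,
$$\frac1T\sum_t\nu_n(\hat p^{\,y}_\theta r_t)\le1+\iota,\qquad \iota=e^{4RB}\sqrt{\frac{\log m}{2T}}. \tag{11}$$

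*Step 2: sampling.* Let $\mathcal H$ be the convex hull of the functions $e^{\pm RB}\hat u_\theta(\cdot,y)$ and $e^{\pm RB}\hat u_1(\cdot,y)$, over $\theta\in\Theta'$ and all labels. It does not depend on the sample. It contains each $\hat u_\theta(\cdot,y)$, each $\hat u_1(\cdot,y)$ and every mixture of the $\hat p^{\,y}_\theta$. Put
$$\mathcal F=\{f_1f_2/f_3:f_i\in\mathcal H\}\supset\mathcal H .$$

We use standard facts about Rademacher complexity (Shalev-Shwartz and Ben-David, 2014, Chapter 26). The convex hull of $N$ functions bounded by $b$ has complexity at most $b\sqrt{2\log N/n}$. Complexity is subadditive over sums of classes, and composition with an $L$-Lipschitz map multiplies it by at most $L$. Writing $f_1f_2/f_3=\exp(\log f_1+\log f_2-\log f_3)$ shows that $\mathcal F$ has complexity at most $C\sqrt{\log(m|\mathcal Y|)/n}$.

The functions in $\mathcal F$ are bounded above and away from zero. By symmetrization and the bounded differences inequality, with probability at least $1-\alpha$,
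$$\sup_{f\in\mathcal F}\Big|\log\frac{\nu_nf}{\nu f}\Big|\le\xi,\qquad \xi=C\sqrt{\frac{\log(m|\mathcal Y|/\alpha)}n}.$$
We work on this event and set $\omega=2R\varepsilon+\xi$.

*Step 3: passing to the latent variables.* Let $\bar\pi(y)$ and $\bar p(z\mid y)$ be the label probabilities and class-conditional densities under $\bar p(z)\eta(y\mid z)$. Normalizing $\prod_eu_e(\cdot,y)^{\theta_e}$ under $\nu$ gives the $\nu$-density of the law $\bar p(z\mid y)q^y_\theta(s)$. The function $\hat p^{\,y}_\theta$ is within a factor $e^{\omega}$ of this density. Likewise, $\hat\pi(y)$ is within a factor $e^\omega$ of $\bar\pi(y)$.

Put $r^*_t=q^{y'}_{\mu_t}/q^y_{\lambda_t}$. Then $r_t$ is within a factor $e^{2\omega}$ of $r^*_t(s)\,\bar p(z\mid y')/\bar p(z\mid y)$. Integrating out $z$ gives
$$\int q^y_\theta\,r^*_t\,ds\le e^{3\omega}\,\nu(\hat p^{\,y}_\theta r_t)\le e^{4\omega}\,\nu_n(\hat p^{\,y}_\theta r_t).$$
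By Bayes' rule and the AM–GM inequality,
$$O_{yy'}(x)\le e^{4\omega}\,\frac{\eta_{y'}}{\eta_y}\cdot\frac1T\sum_tr^*_t(s).$$
Together with (11), these bounds give (4) with $K=e^{8\omega}(1+\iota)$, for each $q_\theta$ with $\theta\in\Theta'$ and hence for their mixtures. The updates of $\mu_t$ give the same conclusion for $O_{y'y}$. By Proposition 1, the regret is at most
$$\log K\le16R\varepsilon+8\xi+\iota. \qquad ∎$$
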